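# A Minimum Separation Theorem for the Error Function and Every Concave Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error function (ERF) regularization of Guo, Lou, Qin and Yan moves from the $L_0$ norm to the $L_1$ norm as its parameter $\sigma$ grows. Both endpoints recover well-separated spikes from their low frequencies. We ask whether every model in between does so as well. Success at the endpoints is not enough, since we exhibit a low-pass Fourier matrix and a support on which both endpoints succeed and ERF fails. Nevertheless, we prove that ERF is exact for every $\sigma$ and all complex amplitudes once the spikes are $1.8/(f_c+1)$ apart, where $f_c$ is the cutoff frequency. The same holds for every separable concave regularization. Among all signals that fit the data, the true one has the smallest best $k$-term approximation error in $L_1$, simultaneously for all $k$. The proof uses a dual certificate whose values are rank-one matrices. It also gives a theorem in every dimension, stability under small noise, and a general result showing that $L_1$ recovery on a support implies ERF recovery at twice the cutoff.

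## 1 Introduction

Imaging instruments record only part of the information in a scene. A microscope, for example, transmits low spatial frequencies and discards the others. Recovering the fine details, known as *super-resolution*, is an under-determined linear problem, so it requires an assumption on the object. A common one is that the object consists of a few point sources.

The number of sources is the $L_0$ norm of the signal, and its usual convex substitute is the $L_1$ norm. Candès and Fernandez-Granda [1] proved that $L_1$ minimization is exact when the sources are $2/f_c$ apart. Many nonconvex substitutes are also in use, including $L_p$ [2], capped $L_1$ [16], transformed $L_1$ [10], the smoothly clipped absolute deviation (SCAD) [4], and the minimax concave penalty (MCP) [15]. Guo, Lou, Qin and Yan [7] added the ERF regularization to this list. They showed that, after normalization, it tends to $L_0$ as $\sigma\to0$ and to $L_1$ as $\sigma\to\infty$. They characterized exact recovery on a fixed support by a generalized null space property (gNSP), and compared ERF with $L_1$ numerically on super-resolution.

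This suggests a question. *Does a low-pass Fourier matrix satisfy gNSP on separated supports? Equivalently, is the true signal the global ERF minimizer for every value of $\sigma$?*

The available arguments do not decide it. Gribonval and Nielsen [6] showed that if $L_1$ recovers *all* $s$-sparse vectors, then so does every concave regularization; see also [12]. That hypothesis fails on fine grids, where $L_1$ cannot resolve two nearby spikes of opposite signs [3]. Guarantees obtained by moving the penalty close to $L_0$, as in [14], restrict the parameter in terms of the data. For super-resolution itself, Lou, Yin and Xin [9] established local properties of capped $L_1$ and $L_1$-$L_2$ minimization. We know of no global theorem for ERF that assumes only a separation of order $1/f_c$.

We answer the question affirmatively, with three contributions.

(a) We introduce a rank-one certificate for a support. One such certificate proves gNSP for all concave regularizations at once (Theorems 1 and 2).

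(b) We construct it whenever the separation is at least $1.8/(f_c+1)$ (Theorem 3, the main result). The constant cannot be replaced by $1$. In dimension $d$, a separation of $(9+2\ln d)/f_c$ suffices (Theorem 4).

(c) We compare gNSP with the $L_1$ null space property (NSP), a task suggested in [7]. On a fixed support, NSP does not imply gNSP at the same cutoff, but it does at twice the cutoff (Theorems 5 and 6). We also bound the error of the unconstrained ERF model under small noise (Theorem 7).

Section 2 fixes notation and recalls earlier results. Section 3 develops the certificate, and Section 4 constructs it. Section 5 contains the comparison with $L_1$, and Section 6 lists what remains open.

## 2 Preliminaries

A *signal* is a finitely supported function $\mathbf x:\Omega\to\mathbb C$, with entries $x_u$. The set $\Omega$ is either finite or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We write $\mathbf x_S$ for the restriction to $S$, extended by zero. A sensing operator has the form $(\mathbf A\mathbf x)_k=\sum_u x_uf_k(u)$, and its *row space* is the complex span of the finitely many functions $f_k$. The standard basis vectors are $\mathbf e_j$, and $\|\cdot\|_*$ is the nuclear norm.

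### 2.1 Sparsity-promoting models

We call $\phi:[0,\infty)\to[0,\infty)$ *admissible* if it is concave and nondecreasing, with $\phi(0)=0$ and $\phi(t)>0$ for $t>0$. Put $J_\phi(\mathbf x)=\sum_u\phi(|x_u|)$. This class contains $L_p$ for $0\le p\le1$, transformed $L_1$, SCAD and MCP. It also contains ERF and capped $L_1$, which we denote by
$$
J_\sigma(\mathbf x)=\sum_u\Phi_\sigma(|x_u|),\quad \Phi_\sigma(t)=\int_0^te^{-\tau^2/\sigma^2}d\tau,
\qquad
C_a(\mathbf x)=\sum_u\min\{|x_u|,a\}.
$$
Let $\operatorname{tail}_k(\mathbf x)$ be the $L_1$ norm of $\mathbf x$ after its $k$ entries of largest modulus are removed. We use three elementary facts.

- **(P1)** $J_\phi(\mathbf x+\mathbf z)\le J_\phi(\mathbf x)+J_\phi(\mathbf z)$.
- **(P2)** On any finite set $0<a_1<\dots<a_k$, we have $\phi=\sum_ic_i\min\{\cdot,a_i\}$ with $c_i\ge0$ and $\sum_ic_i\le\phi'(0+)$. Here $c_i$ is the drop in slope at $a_i$ of the piecewise linear interpolant through the origin, continued as a constant after $a_k$.
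- **(P3)** $\operatorname{tail}_k(\mathbf x)=\max_{a\ge0}\,(C_a(\mathbf x)-ka)$. The maximum is attained at the $(k+1)$-th largest modulus.

The operator $\mathbf A$ satisfies *gNSP relative to $J_\phi$ and $S$* if $J_\phi(\mathbf v_S)<J_\phi(\mathbf v_{S^c})$ for all nonzero $\mathbf v\in\ker\mathbf A$. The case $\phi(t)=t$ is NSP.

### 2.2 Super-resolution

For an integer $f_c\ge1$, the low-pass operator on $\mathbb T^d$ is
$$
(\mathcal F\mathbf x)_k=\sum_ux_ue^{-2\pi i k\cdot u},\qquad k\in\mathbb Z^d,\quad \|k\|_\infty\le f_c .
$$
Its row space consists of the trigonometric polynomials of degree at most $f_c$ in each variable. For $d=1$, its restriction to the grid $\{0,1/N,\dots,(N-1)/N\}$ is the matrix used in [7], up to normalization.

The *minimum separation* $\Delta(S)$ is the least wrap-around $L_\infty$ distance between two points of $S$. For a single point we set $\Delta(S)=1/2$.

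In one dimension, $L_1$ minimization is exact if $f_c\ge128$ and $\Delta(S)\ge2/f_c$, or $\Delta(S)\ge1.87/f_c$ for real signals [1]. Fernandez-Granda [5] lowered the constant to $1.26$ for $f_c\ge10^3$. These proofs construct a subgradient of the $L_1$ norm in the row space. For a nonconvex regularization, such a first-order condition does not give global optimality.

## 3 Proposed certificate

**Definition 1.** A *rank-one certificate* for $\mathbf A$ and $S=\{t_1,\dots,t_s\}$ is a map $\mathbf p=(p_1,\dots,p_r):\Omega\to\mathbb C^r$, with $r>s$, such that

1. every product $p_i\overline{p_j}$ belongs to the row space of $\mathbf A$;
2. $\mathbf p(t_j)=\mathbf e_j$ for $j\le s$, and $\|\mathbf p(u)\|_2\le1$ for all $u$;
3. $\gamma(u):=\sum_{i>s}|p_i(u)|^2>0$ for all $u\notin S$.

To a signal $\mathbf v$ we attach the matrix
$$
\mathbf B(\mathbf v)=\sum_uv_u\,\mathbf p(u)\mathbf p(u)^* .
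$$
By the first condition, this matrix depends only on $\mathbf A\mathbf v$. It is diagonal for a signal supported on $S$, while each spike of a competing signal contributes a matrix of rank one.

### 3.1 Properties

Rotfel'd [11] proved that the sum of a nonnegative concave function of the singular values is subadditive. The next theorem is a version of that principle with a remainder term, and we prove it directly.

**Theorem 1.** *Let $\mathbf p$ be a rank-one certificate for $S$ and let $\mathbf v$ be a signal. Suppose that $\gamma_0\in(0,1]$ satisfies $\gamma(u)\ge\gamma_0$ on the support of $\mathbf v_{S^c}$. Then, for every admissible $\phi$,*
$$
J_\phi(\mathbf v_S)+\frac{\gamma_0}2\,\phi(\|\mathbf v_{S^c}\|_1)\le J_\phi(\mathbf v_{S^c})+\phi'(0+)\,\|\mathbf B(\mathbf v)\|_* ,\tag{1}
$$
*where the last term is read as zero if $\mathbf B(\mathbf v)=\mathbf 0$.*

*Proof.* Apply (P2) to the nonzero numbers among the $|v_u|$ and $\|\mathbf v_{S^c}\|_1$. This reduces the claim to $\phi=\min\{\cdot,a\}$. Put
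$$
T=\{u\notin S:|v_u|>a\},\qquad m=\sum_{u\notin S\cup T}|v_u|,
$$
so that $C_a(\mathbf v_{S^c})=m+a|T|$.

Let $\mathbf Q$ be the orthogonal projector onto the span of $\{\mathbf p(u):u\in T\}$. Let $\mathbf D$ be diagonal, with $|D_{jj}|=1$ and $D_{jj}v_{t_j}=|v_{t_j}|$ for $j\le s$, and $D_{jj}=0$ for $j>s$. Consider
$$
q(u)=\mathbf p(u)^*\mathbf D(\mathbf I-\mathbf Q)\mathbf p(u).
$$
We have $q(t_j)=D_{jj}(1-Q_{jj})$, and $q=0$ on $T$. At the other points of the support of $\mathbf v$,
$$
|q(u)|\le\|\mathbf D^*\mathbf p(u)\|_2\le\sqrt{1-\gamma_0}\le1-\gamma_0/2 .
$$
The sum $\sum_uv_uq(u)=\operatorname{tr}\big(\mathbf D(\mathbf I-\mathbf Q)\mathbf B(\mathbf v)\big)$ has modulus at most $\|\mathbf B(\mathbf v)\|_*$. Hence
$$
\sum_{j\le s}(1-Q_{jj})|v_{t_j}|\le(1-\gamma_0/2)\,m+\|\mathbf B(\mathbf v)\|_* .
$$
Since $0\le Q_{jj}\le1$, we have $\min\{|v_{t_j}|,a\}\le(1-Q_{jj})|v_{t_j}|+aQ_{jj}$. Therefore
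$$
C_a(\mathbf v_S)\le(1-\gamma_0/2)\,m+a\sum_{j\le s}Q_{jj}+\|\mathbf B(\mathbf v)\|_* .\tag{2}
$$

If $T$ is empty, then $\mathbf Q=\mathbf 0$ and $m=\|\mathbf v_{S^c}\|_1$, so (2) gives (1). Otherwise choose $u\in T$. Then $\mathbf Q\succeq\mathbf p(u)\mathbf p(u)^*$, which gives $\sum_{j>s}Q_{jj}\ge\gamma_0$. As $\operatorname{tr}\mathbf Q\le|T|$, the right side of (2) is at most
$$
C_a(\mathbf v_{S^c})-\gamma_0a+\|\mathbf B(\mathbf v)\|_*.
$$
This again gives (1). ∎

Two consequences will be used. The choice $\phi(t)=t$ yields
$$
\|\mathbf v_S\|_1\le\|\mathbf v_{S^c}\|_1+\|\mathbf B(\mathbf v)\|_* .\tag{3}
$$
If $\mathbf x$ is supported on $S$, then (P1) gives $J_\phi(\mathbf x+\mathbf v)\ge J_\phi(\mathbf x)-J_\phi(\mathbf v_S)+J_\phi(\mathbf v_{S^c})$. Thus
$$
J_\phi(\mathbf x+\mathbf v)-J_\phi(\mathbf x)\ge\frac{\gamma_0}2\,\phi(\|\mathbf v_{S^c}\|_1)-\phi'(0+)\|\mathbf B(\mathbf v)\|_* .\tag{4}
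$$

### 3.2 Exact recovery guarantee

**Theorem 2.** *Suppose that $\mathbf A$ and $S$ have a rank-one certificate. Then $\mathbf A$ satisfies gNSP relative to $J_\phi$ and $S$ for every admissible $\phi$. If $\mathbf x$ is supported on $S$, and $\mathbf z\ne\mathbf x$ satisfies $\mathbf A\mathbf z=\mathbf A\mathbf x$, then*

(a) *$J_\phi(\mathbf x)<J_\phi(\mathbf z)$ for every admissible $\phi$;*

(b) *$\operatorname{tail}_k(\mathbf x)\le\operatorname{tail}_k(\mathbf z)$ for every $k\ge0$.*

*Proof.* Let $\mathbf v\in\ker\mathbf A$ be nonzero. Then $\mathbf B(\mathbf v)=\mathbf 0$, and (3) shows that $\mathbf v_{S^c}\ne\mathbf 0$. A positive $\gamma_0$ exists because $\mathbf v$ has finite support. Now (1) gives gNSP, and (4) with $\mathbf v=\mathbf z-\mathbf x$ gives (a). Applying (a) to every $C_a$ and using (P3) gives (b). ∎

## 4 Constructions

### 4.1 One-dimensional case

We first work on the real line. As in [1], we interpolate with translates of a kernel, but here the quantity to be bounded is the sum of squares of the cardinal functions. We use the kernel of the Hann window,
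$$
K(t)=\int_{-1/2}^{1/2}(1+\cos2\pi\xi)\,e^{2\pi it\xi}\,d\xi=\frac{\sin\pi t}{\pi t(1-t^2)}=\prod_{k\ge2}\Big(1-\frac{t^2}{k^2}\Big).
$$
Put $\alpha=\pi^2/6-1<0.645$ and $w(t)=1+|t|/30$. Note that $w(t+t')\le w(t)w(t')$.

**Lemma 1.** *The kernel satisfies the following bounds.*

(a) *On $[0,2]$, $1-\alpha t^2\le K(t)\le e^{-\alpha t^2}$. The product $wK$ decreases on $[0.8,2]$.*

(b) *On $[1,1.8]$, $K$ decreases and $K(t)-K(1.8)\le0.567\,(1.8-t)$.*

(c) *For $t\ge1.8$,*
$$
|K(t)|\le0.0465,\quad w(t)|K(t)|\le0.0492,\quad |K'(t)|\le0.302,\quad w(t+0.8)|K'(t)|\le0.328 .
$$

(d) *For $t\ge2.6$, $|K(t)|\le0.374\,t^{-3}$ and $|K'(t)|\le1.27\,t^{-3}$.*

*Proof.* The product formula gives the two-sided bound in (a). It also gives $K'/K\le-2\alpha t$ on $(0,2)$, which proves the monotonicity claims.

The partial products, and hence their derivatives, have only real zeros. The logarithmic derivative of a real-rooted polynomial decreases between its zeros. Passing to the limit, $K''/K'$ is nonincreasing on $(0,2)$. Since $K'<0$ there and $K''(1)=7/4-\pi^2/6>0$, the kernel is convex on $[1,2]$. Part (b) follows from $K(1)=1/2$ and $K(1.8)=0.04640\ldots$.

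For $t>1$, define
$$
E_0(t)=\frac1{\pi t(t^2-1)},\qquad E_1(t)=E_0(t)\Big[\pi^2+\Big(\frac1{t-1}+\frac1t+\frac1{t+1}\Big)^2\Big]^{1/2}.
$$
Then $K=-E_0\sin\pi t$, so $|K|\le E_0$ and $|K'|\le E_1$. Both $t^3E_0$ and $t^3E_1$ decrease, and their values at $2.6$ give (d). The bounds on $K'$ in (c) follow from $E_1(1.8)=0.30110\ldots$.

On $[1.8,2.2]$ we have $|\sin\pi t|\le\sin(\pi/5)$, so $|K|$ and $w|K|$ are largest at $1.8$. For $t\ge2.2$, we have $w|K|\le w(2.2)E_0(2.2)<0.041$. This completes (c). ∎

Let $PW$ be the space of functions in $L_2(\mathbb R)$ whose Fourier transform is supported in $[-1/2,1/2]$.

**Lemma 2.** *Let $Y=(y_j)_{j\in\mathbb Z}$ satisfy $y_{j+1}-y_j\ge1.8$. There are real functions $P_j\in PW$ with $P_j(y_i)=\delta_{ij}$ and*
$$
\sum_jP_j(u)^2\le1-\frac1{250}\min\{1,\operatorname{dist}(u,Y)^2\}\qquad(u\in\mathbb R).\tag{5}
$$
*If $y_{j+s}=y_j+M$ for all $j$, then $P_{j+s}(u)=P_j(u-M)$.*

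*Proof.* **Step 1: the Gram matrix.** We have $|y_i-y_j|\ge1.8|i-j|$. Use Lemma 1(c) when $|i-j|=1$ and Lemma 1(d) otherwise. For each $j$, this gives
$$
\sum_{i>j}w(y_i-y_j)|K(y_i-y_j)|\le0.0492+\frac{0.374}{1.8^3}\sum_{k\ge2}\frac{1+0.06k}{k^3}<0.065,\tag{6}
$$
and the same bound holds for the sum over $i<j$. Since $\sum_{k\ge2}k^{-6}<0.0174$, we obtain in the same way
$$
\sum_{i\ne j}K(y_i-y_j)^2\le0.067^2,\qquad\sum_{i\ne j}K'(y_i-y_j)^2\le0.43^2 .\tag{7}
$$

Write $\mathbf G=(K(y_i-y_j))_{i,j}=\mathbf I+\mathbf E$. By (6) and the Schur test, $\|\mathbf E\|\le0.13$ on $\ell_2(\mathbb Z)$. Thus $\mathbf H=\mathbf G^{-1}$ exists. From $\mathbf H\mathbf e_j-\mathbf e_j=-\mathbf H\mathbf E\mathbf e_j$ and (7),
$$
\Big(\sum_{i\ne j}H_{ji}^2\Big)^{1/2}\le\frac{0.067}{0.87}.\tag{8}
$$

For a fixed $u$, let $\mathbf W=\operatorname{diag}(w(u-y_j))$. Submultiplicativity of $w$, (6) and the Schur test give $\|\mathbf W\mathbf E\mathbf W^{-1}\|\le0.13$. The Neumann series then yields
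$$
\|\mathbf W\mathbf H\mathbf c\|_2\le\|\mathbf W\mathbf c\|_2/0.87 .\tag{9}
$$
Estimating the same series by weighted row sums gives $\sum_iw(y_i-y_j)|H_{ji}|\le1/0.87$.

**Step 2: the functions.** Define
$$
\ell_j(u)=\sum_iH_{ji}K(u-y_i),\qquad\beta_j=\ell_j'(y_j),\qquad P_j(u)=\ell_j(u)\big(1-\beta_j(u-y_j)\big).
$$
The interpolation and translation properties follow from this definition. Both $K(t)$ and $tK(t)$ belong to $PW$, so the weighted row-sum bound shows that $P_j\in PW$.

Since $K'(0)=0$, (7) and (8) give $|\beta_j|\le0.067\cdot0.43/0.87<1/30$. Consequently
$$
|P_j(u)|\le w(u-y_j)\,|\ell_j(u)|.\tag{10}
$$

**Step 3: points at distance at least $0.8$ from $Y$.** Put $F=(wK)^2$. By (9) and (10),
$$
\sum_jP_j(u)^2\le0.87^{-2}\sum_jF(u-y_j).
$$
Let $d_1\le d_2$ be the distances from $u$ to the two nodes that enclose it. Then $d_1\ge0.8$ and $d_1+d_2\ge1.8$, so $d_2\ge0.9$. If $d_1\le0.85$, then $d_2\ge0.95$. By Lemma 1(a) and (c), these two nodes contribute at most
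$$
\max\{F(0.8)+F(0.95),\ F(0.85)+F(0.9)\}<0.7525 .
$$
Here the four values are, in order, below $0.44486$, $0.30761$, $0.39692$ and $0.35104$.

On each side, the remaining nodes lie at distances at least $0.8+1.8k$, for $k\ge1$. Lemma 1(d) gives $w|K|\le0.1564\,t^{-2}$ for $t\ge2.6$, so together they contribute less than $0.0013$. Hence
$$
\sum_jP_j(u)^2\le0.7538/0.7569<1-1/250.
$$

**Step 4: points within $0.8$ of a node.** After a translation, a reflection and a relabeling, we may assume $y_0=0$ and $0\le u\le0.8$. Define
$$
r_j(u)=K(u-y_j)-K(u)K(y_j).
$$
Then $r_0=0$, and $\mathbf H\mathbf G\mathbf e_0=\mathbf e_0$ gives
$$
(\ell_j(u))_j=K(u)\mathbf e_0+\mathbf H\mathbf r(u).\tag{11}
$$

We first bound the terms with $j\ne0$. Write
$$
r_j=[K(y_j-u)-K(y_j)]+(1-K(u))K(y_j),
$$
and put $b_j=w(y_j-u)|K(y_j-u)-K(y_j)|$.

- For $j=1$, we have $b_1\le\int_{y_1-u}^{y_1}w|K'|$. The part of this interval below $1.8$, if any, has the form $[t,1.8]$ with $t\ge1$. By Lemma 1(b), it contributes at most $1.06\cdot0.567\,(1.8-t)$. Elsewhere the integrand is at most $0.328$. Thus $b_1\le0.602u$.
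- For $j=-1$, Lemma 1(c) gives $b_{-1}\le0.328u$.
- For $|j|\ge2$, Lemma 1(d) gives $b_j\le1.27\,u\,w(1.8j)/(1.8|j|-0.8)^3\le0.26u/j^2$.

It follows that $(\sum_{j\ne0}b_j^2)^{1/2}\le0.694u$. By (6) and Lemma 1(a), the second part of $\mathbf r$ has weighted norm at most $\alpha u^2w(0.8)\sqrt2\cdot0.065\le0.049u$. Combining (9), (10) and (11),
$$
\sum_{j\ne0}P_j(u)^2\le(0.743u/0.87)^2\le0.73u^2 .\tag{12}
$$

It remains to bound $P_0$. Let $\varphi(t)$ be the unit vector $\xi\mapsto e^{2\pi it\xi}$ in $L_2([-\frac12,\frac12],(1+\cos2\pi\xi)d\xi)$. The vectors $\varphi(y_j)$ have Gram matrix $\mathbf G$, and
$$
r_j''(u)=\langle\varphi''(u)-K''(u)\varphi(0),\ \varphi(y_j)\rangle .
$$
The first argument is the component of $\varphi''(u)$ orthogonal to $\varphi(0)$. Its squared norm is at most
$$
K^{(4)}(0)=24(1-\pi^2/6+\pi^4/120)<4.004.
$$
Therefore $\|\mathbf r''(u)\|_2^2\le1.13\cdot4.004$. By (8), (11) and Taylor's formula,
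$$
\ell_0(u)=K(u)+\beta_0u+\zeta,\qquad|\zeta|\le0.082u^2 .
$$
Since $K(u)>0.64$, we have $P_0(u)>0$. Moreover,
$$
P_0(u)=K(u)+\beta_0u(1-K(u))-\beta_0^2u^2+\zeta(1-\beta_0u)\le K(u)+0.102u^2 .
$$
Convexity of the exponential gives $K(u)\le e^{-\alpha u^2}\le1-0.528u^2$ for $u^2\le0.64$. Thus $P_0(u)\le1-0.426u^2$. With (12),
$$
\sum_jP_j(u)^2\le1-(0.122-0.182u^2)\,u^2\le1-u^2/250 .
$$
This proves (5). ∎

**Theorem 3.** *Let $S\subset\mathbb T$ satisfy*
$$
\Delta(S)\ge\frac{1.8}{f_c+1}.\tag{13}
$$
*Then $\mathcal F$ and $S$ have a rank-one certificate with*
$$
\gamma(u)\ge\frac1{250}\min\{1,(f_c+1)^2\operatorname{dist}(u,S)^2\}.\tag{14}
$$
*Hence all conclusions of Theorem 2 hold. In particular, for every $\sigma>0$, every complex signal $\mathbf x$ supported on $S$ is the unique solution of*
$$
\min_{\mathbf z}J_\sigma(\mathbf z)\quad\text{s.t.}\quad\mathcal F\mathbf z=\mathcal F\mathbf x .
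$$

*Proof.* Put $M=f_c+1$ and order $S$ as $0\le t_1<\dots<t_s<1$. Enumerate $M(S+\mathbb Z)$ increasingly, with $y_j=Mt_j$ for $1\le j\le s$. Using the functions of Lemma 2, define
$$
q_j(t)=\sum_{k\in\mathbb Z}P_j(Mt-Mk)^2=\sum_{k\in\mathbb Z}P_{j+ks}(Mt)^2,\qquad1\le j\le s .
$$
The series converges uniformly on $[0,1]$ because $P_j,P_j'\in L_2(\mathbb R)$.

The $l$-th Fourier coefficient of $q_j$ is $M^{-1}\widehat{P_j^2}(l/M)$. The transform $\widehat{P_j^2}$ is continuous and supported in $[-1,1]$, so this coefficient vanishes for $|l|\ge M$. Thus $q_j$ is a nonnegative trigonometric polynomial of degree at most $f_c$, and $q_j(t_i)=\delta_{ij}$.

The polynomial $q_{s+1}=1-\sum_{j\le s}q_j$ vanishes on $S$. By (5), it is bounded below by the right side of (14).

The Fejér–Riesz theorem states that a nonnegative trigonometric polynomial of degree at most $f_c$ equals $|p|^2$ for some $p$ with frequencies in $\{0,\dots,f_c\}$. Write $q_j=|p_j|^2$ in this way for $1\le j\le s+1$, and choose the phases so that $p_j(t_j)=1$ for $j\le s$. Each product $p_i\overline{p_j}$ has degree at most $f_c$, and $\|\mathbf p\|_2\equiv1$. Hence $\mathbf p$ is a rank-one certificate with $\gamma=q_{s+1}$. ∎

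The competitor $\mathbf z$ may have any finite number of spikes at arbitrary positions, so the theorem holds on every grid containing $S$. Condition (13) is weaker than both separation conditions of [1] quoted in [7]. For $L_1$ alone and $f_c\ge10^3$, the constant of [5] remains smaller than ours.

The constant $1.8$ cannot be replaced by $1$. Indeed, a train of $f_c+1$ equal and equally spaced spikes has the same data and the same penalty as each of its translates.

### 4.2 Multi-dimensional case

In higher dimensions we derive the certificate from a lower bound on a Gram matrix. The weight used for this bound changes sign on an $L_{2\nu}$ sphere. That device is due to Kunis, Möller, Peter and von der Ohe [8], who used it to prove an Ingham inequality at separation of order $(\log d)/f_c$.

**Theorem 4.** *If $S\subset\mathbb T^d$ satisfies $\Delta(S)\ge(9+2\ln d)/f_c$, then $\mathcal F$ and $S$ have a rank-one certificate. Hence all conclusions of Theorem 2 hold.*

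*Proof.* Write $\Delta=\Delta(S)\le1/2$, and put
$$
\nu=\lceil\tfrac12\ln(2d)\rceil,\qquad\omega=\frac{\pi\Delta}{\nu+1},\qquad R=\Big\lfloor\frac{f_c+2}4\Big\rfloor\ge\frac{f_c-1}4 .
$$
Then $\omega R\ge\pi(8.5+2\ln d)/(8+2\ln(2d))>e$, and so
$$
d(\omega R)^{-2\nu}<1/2.\tag{15}
$$

Let $h$ be the probability density on $\mathbb R$ proportional to $(\sin(\omega\xi)/(\omega\xi))^{2\nu+2}$, and let $\mu=\int\xi^{2\nu}h$. Recall that $\sum_k(t+k\pi)^{-2}=\sin^{-2}t$, and that $\cos t\le(\sin t/t)^2$ for $|t|\le\pi/2$. These give
$$
\int_{\mathbb R}\frac{\sin^{2\nu+2}t}{t^2}\,dt=\int_{-\pi/2}^{\pi/2}\cos^{2\nu}t\,dt\le\int_{-\pi/2}^{\pi/2}\cos^{\nu+1}t\,dt\le\int_{\mathbb R}\Big(\frac{\sin t}t\Big)^{2\nu+2}dt .
$$
Therefore $\mu\le\omega^{-2\nu}$.

Both $h$ and $\xi^{2\nu}h$ are $O(\xi^{-2})$ and have exponential type $2\pi\Delta$. By Poisson summation, the series
$$
\sum_{k\in\mathbb Z}h(k)e^{2\pi ikt}\qquad\text{and}\qquad\sum_{k\in\mathbb Z}k^{2\nu}h(k)e^{2\pi ikt}
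$$
vanish when $\operatorname{dist}(t,\mathbb Z)\ge\Delta$. At $t=0$ they equal $1$ and $\mu$, respectively.

Put $h_d(k)=\prod_lh(k_l)$ and
$$
\varphi(u)=\big(\sqrt{h_d(k)}\,e^{2\pi ik\cdot u}\big)_{\|k\|_\infty<R},
$$
so that $\|\varphi(u)\|_2\le1$. Let $\mathbf V$ have columns $\varphi(t_j)$. For $\mathbf c\in\mathbb C^s$,
$$
\|\mathbf V\mathbf c\|_2^2\ge\sum_{k\in\mathbb Z^d}h_d(k)\Big(1-\sum_l\frac{k_l^{2\nu}}{R^{2\nu}}\Big)\Big|\sum_jc_je^{2\pi ik\cdot t_j}\Big|^2=\Big(1-\frac{d\mu}{R^{2\nu}}\Big)\|\mathbf c\|_2^2 .
$$
The inequality holds because the factor in parentheses is at most $1$, and is nonpositive when $\|k\|_\infty\ge R$. The cross terms vanish because any two nodes are at least $\Delta$ apart in some coordinate.

By (15), the least squared singular value of $\mathbf V$ exceeds $1/2$. Hence $\boldsymbol\ell(u)=(\mathbf V^*\mathbf V)^{-1}\mathbf V^*\varphi(u)$ satisfies $\boldsymbol\ell(t_j)=\mathbf e_j$ and $\sup_u\|\boldsymbol\ell(u)\|_2^2<2$.

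Extend $\boldsymbol\ell$ to a vector $\mathbf g$ by appending the functions
$$
\varepsilon\Big(1-\sum_j\ell_j(u)\Big),\qquad\varepsilon\,\ell_j(u)\big(e^{2\pi iu_l}-e^{2\pi it_{j,l}}\big)\quad(j\le s,\ l\le d).
$$
Their common zero set is exactly $S$. Choose $\varepsilon>0$ so small that $\sup\|\mathbf g\|_2^2<2$, and set
$$
\mathbf p=(2-\|\mathbf g\|_2^2)^{1/2}\,\mathbf g .
$$
Then $\mathbf p(t_j)=\mathbf e_j$ and $\|\mathbf p\|_2^2=\|\mathbf g\|_2^2(2-\|\mathbf g\|_2^2)\le1$. Also $\gamma>0$ off $S$. The frequencies of $\mathbf g$ lie in $\{1-R,\dots,R\}^d$, so
$$
p_i\overline{p_j}=(2-\|\mathbf g\|_2^2)\,g_i\overline{g_j}
$$
has degree at most $4R-2\le f_c$ in each variable. ∎

## 5 Comparison with $L_1$

### 5.1 Noise-free case

Wang, Xu and Tang [13] showed that $L_p$ minimization can fail on a support and sign pattern for which $L_1$ succeeds. For ERF this happens with the low-pass Fourier matrix itself, even when both $L_0$ and $L_1$ succeed for all signs. Thus Theorem 3 cannot be deduced from recovery at the two endpoints.

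**Theorem 5.** *There are a grid size $N$, a cutoff $f_c$ and a set $S$ of grid points with the following properties. Every real signal supported on $S$ is the unique $L_0$ minimizer and the unique $L_1$ minimizer among the real grid signals with the same data. For every $\sigma>0$, however, some real signal supported on $S$ does not minimize $J_\sigma$.*

*Proof.* Take $N$ odd and $f_c=(N-3)/2$. Only the frequencies $\pm(N-1)/2$ are missing, so the real null vectors are
$$
v_{j/N}=c\,(-1)^j\sin\pi(j/N-\theta),\qquad c,\theta\in\mathbb R.
$$
Let $\varepsilon=2/625$. Define $f(u)=1$ if $\operatorname{dist}(25u,\mathbb Z)\le(1+\varepsilon)/4$, and $f(u)=-1$ otherwise. Let $S$ consist of the grid points where $f=-1$.

The function $f$ has mean $\varepsilon$. Hence $|S|/N\to(1-\varepsilon)/2$, and $|S|\le f_c$ for large $N$. Any $2f_c+1$ columns of the matrix are independent, which proves the claim for $L_0$.

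The Fourier coefficients of $f$ have modulus at most $1$ and vanish outside $25\mathbb Z$. The expansion
$$
|\sin\pi u|=\frac2\pi-\frac4\pi\sum_{l\ge1}\frac{\cos2\pi lu}{4l^2-1}
$$
therefore gives, for every $\theta$,
$$
\int_0^1f(u)\,|\sin\pi(u-\theta)|\,du\ge\frac4\pi\Big(\frac1{625}-\sum_{l\ge1}\frac1{2500l^2-1}\Big)>0 .
$$
The Riemann sums converge uniformly in $\theta$, since the integrands have uniformly bounded variation. So NSP relative to $S$ holds for real vectors when $N$ is large. This proves the claim for $L_1$.

Now take $c=100\sigma$ and $\theta=0$. We have $f=1$ on $|u|\le1/100$, and $2|u|\le|\sin\pi u|\le\pi|u|$ on $|u|\le1/2$. With $\operatorname{erfc}=1-\operatorname{erf}$,
$$
\int_{-1/2}^{1/2}f(u)\operatorname{erfc}(100|\sin\pi u|)\,du\ge\frac1{50\pi}\int_0^\pi\operatorname{erfc}-\frac1{100}\int_2^\infty\operatorname{erfc}>0.0035>\varepsilon .
$$
Here we used $\int_0^\infty\operatorname{erfc}=1/\sqrt\pi$ and $\int_2^\infty\operatorname{erfc}<0.005$. It follows that $\int f(u)\operatorname{erf}(100|\sin\pi u|)\,du<0$.

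Thus $J_\sigma(\mathbf v_{S^c})<J_\sigma(\mathbf v_S)$ for all large odd $N$, with a threshold independent of $\sigma$. The signal $-\mathbf v_{S^c}$ has the same data as $\mathbf v_S$ and a smaller penalty. ∎

Doubling the cutoff removes this failure, whatever the shape of the support. For a real matrix $\mathbf A$, let $\mathbf A^{(2)}$ be the matrix whose rows are the component-wise products of two rows of $\mathbf A$, with repetition allowed.

**Theorem 6.** *Suppose that a real matrix $\mathbf A$ satisfies NSP relative to $S$ for real vectors, and that no column outside $S$ lies in the span of the columns in $S$. Then $\mathbf A^{(2)}$ and $S$ have a rank-one certificate.*

*In particular, let $S$ be a set of at most $2f_c$ points of a grid in $\mathbb T$. If $L_1$ minimization on the grid recovers all real signals on $S$ at cutoff $f_c$, then every admissible regularization recovers all complex signals on $S$ at cutoff $2f_c$.*

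*Proof.* By compactness, there is $\theta<1$ such that $\|\mathbf v_S\|_1\le\theta\|\mathbf v_{S^c}\|_1$ on the real kernel. Fix $\boldsymbol\eta\in\{\pm1\}^s$. The functional $\mathbf v_{S^c}\mapsto-\sum_j\eta_jv_{t_j}$ is well defined on the restrictions of kernel vectors, and its norm with respect to $L_1$ is at most $\theta$.

By the Hahn–Banach theorem, there is a vector $q_{\boldsymbol\eta}$ orthogonal to the kernel, with $q_{\boldsymbol\eta}(t_j)=\eta_j$ and $|q_{\boldsymbol\eta}|\le\theta$ off $S$. It lies in the row space of $\mathbf A$. Put
$$
p_j=2^{-s}\sum_{\boldsymbol\eta}\eta_j\,q_{\boldsymbol\eta},\qquad j\le s.
$$
Then $p_j(t_i)=\delta_{ij}$. Bessel's inequality on $\{\pm1\}^s$ gives $\sum_{j\le s}p_j(u)^2\le\theta^2$ off $S$.

Let $\boldsymbol\Pi$ project onto the orthogonal complement of the columns in $S$, and let $\mathbf a_u$ be column $u$. Append the coordinates of $\varepsilon\boldsymbol\Pi\mathbf a_u$ to $(p_1(u),\dots,p_s(u))$. For small $\varepsilon>0$, conditions 2 and 3 of Definition 1 hold. All coordinates are real and lie in the row space of $\mathbf A$, so their products lie in that of $\mathbf A^{(2)}$.

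For the last statement, let the rows of $\mathbf A$ be the sines and cosines of degree at most $f_c$. Their products have degree at most $2f_c$. The span condition holds because any $2f_c+1$ or fewer columns are independent. ∎

### 5.2 Noisy case

Consider a grid of size $N\ge2f_c+1$ in $\mathbb T$, and put $\Lambda=N/(f_c+1)$. The unconstrained model of [7] is
$$
\min_{\mathbf z}\ \lambda J_\sigma(\mathbf z)+\tfrac12\|\mathcal F\mathbf z-\mathbf b\|_2^2,\qquad\lambda>0,\tag{16}
$$
where $\mathbf z$ ranges over grid signals.

**Theorem 7.** *Let $\mathbf x$ be a grid signal whose support $S$ satisfies (13), and let $\|\mathcal F\mathbf x-\mathbf b\|_2\le\delta$. Suppose that*
$$
\kappa:=250\,\Lambda^2(\lambda+\delta)^2/\lambda\le\sigma/2 .
$$
*Then every $\mathbf z$ whose objective value in (16) is at most that of $\mathbf x$ satisfies $\|\mathbf z-\mathbf x\|_1\le4\kappa$. For $\lambda=\delta$, this bound is $4000\,\Lambda^2\delta$.*

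*Proof.* Put $\mathbf v=\mathbf z-\mathbf x$, $\rho=\|\mathcal F\mathbf v\|_2$ and $m=\|\mathbf v_{S^c}\|_1$. Use the certificate of Theorem 3. By (14), we may take $\gamma_0=1/(250\Lambda^2)$.

Let $\tilde v(t)=\sum_{|k|\le f_c}(\mathcal F\mathbf v)_ke^{2\pi ikt}$. The entries of $\mathbf p\mathbf p^*$ have degree at most $f_c$, so $\mathbf B(\mathbf v)=\int_0^1\tilde v\,\mathbf p\mathbf p^*dt$. Hence
$$
\|\mathbf B(\mathbf v)\|_*\le\int_0^1|\tilde v|\,dt\le\rho.
$$

Comparing the objective values gives $\lambda(J_\sigma(\mathbf z)-J_\sigma(\mathbf x))+\rho^2/2\le\delta\rho$. Since $\Phi_\sigma'(0)=1$, inequality (4) yields
$$
\lambda\gamma_0\Phi_\sigma(m)\le2(\lambda+\delta)\rho-\rho^2\le(\lambda+\delta)^2 .
$$
Thus $\Phi_\sigma(m)\le\kappa$ and $\rho\le2(\lambda+\delta)\le\kappa$.

From $e^{-t^2}\ge1-t^2$ we obtain $\Phi_\sigma(m)\ge\frac23\min\{m,\sigma\}$. As $\kappa\le\sigma/2$, it follows that $m\le3\kappa/2$. Finally, (3) gives $\|\mathbf v\|_1\le2m+\rho\le4\kappa$. ∎

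The quadratic dependence on the super-resolution factor is the same as in the $L_1$ bound of [1]. Neither the bound nor its hypothesis involves the amplitudes or the number of spikes. Unlike the $L_1$ bound, it requires the noise to be small relative to $\sigma$.

## 6 Conclusions and future works

A separation of $1.8/(f_c+1)$ makes the true spike train the unique global minimizer of the ERF model for every $\sigma$, and of every other admissible regularization. A single rank-one certificate accounts for all of these models and also controls the effect of small noise.

We have not determined the optimal separation constant, which lies between $1$ and $1.8$. In particular, we do not know whether it exceeds the optimal constant for $L_1$. The results also do not explain the advantage of ERF observed in [7] at smaller separations, where recovery may depend on the amplitudes and on $\sigma$. Another open direction is the randomly sampled cosine matrix of [7], whose row space lacks the product structure used here.
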